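# A single counting argument for the KWIK-bound of DOORMAX$_D$

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement learning; Object-oriented representations; KWIK learning; Sample complexity

## Abstract

Object-oriented representations let a reinforcement learning agent reuse one transition model across many tasks. Marom and Rosman learn such models with the DOORMAX$_D$ algorithm, and their main theorem bounds how often it declines to predict. We give a short, self-contained proof that rests on one observation: if an example leaves the learner's memory unchanged, then the learner had already predicted it. The argument also lowers the bound from $N(K_0M+K_1(D+1)+1)+N-1$ to $N(K_0M+K_1(D+1))$. In two places, one definition and one line of pseudocode, we follow the original paper's prose rather than its formal text. We show that the literal reading of either makes the theorem false.

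## 1. Introduction

A model-based Reinforcement Learning (RL) agent can explore efficiently when it knows which of its predictions to trust. The KWIK (knows what it knows) framework of Li, Littman and Walsh [1] makes this precise. A learner must either predict correctly or return $\perp$, and its cost is the number of times it returns $\perp$.

Diuk, Cohen and Littman [2] applied this framework to object-oriented Markov decision processes (OO-MDPs) with the DOORMAX algorithm. Marom and Rosman [3,4] extended their approach to deictic predicates, which can distinguish objects of the same class. The resulting algorithm, DOORMAX$_D$, maintains $N$ competing descriptions of the dynamics, called effect groups, and predicts only when they agree. Its KWIK-bound is Theorem 1 of [4].

The proof in [4, Appendix B] is modelled on that of DOORMAX, and we know of no later one. It has two stages. The first bounds the observations needed to train the correct group and carries this estimate over to the other groups. The second counts disagreements between groups. The union algorithm of [1] is analysed with the same division, and its bound is the sum of the individual bounds plus $N-1$. The proof in [4] leaves implicit that the correct group is never removed, a fact on which the correctness of the predictions depends.

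Our proof replaces both stages with one count of changes to memory. It never asks why the learner returned $\perp$, when a group is trained, or which groups disagree. Its ingredients are classical. Learning a conjunction by deleting terms goes back to Valiant [5], and the associated count $D+1$ is used in [2,4]. Charging a learner's failures to changes of its hypothesis is standard in mistake-bound analysis [6,7]. What we add is that this charge can be applied to DOORMAX$_D$ as a whole.

This paper contributes: 1) a complete proof of both correctness and the KWIK-bound that uses no outside result; 2) a bound smaller by at least $2N-1$; and 3) examples showing that our two clarifications of [4] are necessary.

Section 2 fixes the setting and section 3 states the algorithm. Section 4 presents the results and section 5 concludes. The main proof is in Appendix A, and the examples are in Appendix B.

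## 2. Background

### 2.1. Efficient learning

Fix an action $a$, an attribute $C.\alpha$ and a set $\hat{\mathcal F}=\{f_1,\dots,f_D\}$ of deictic predicates. Each predicate is a Boolean function of an object $o$ of class $C$ and a state $s$.

**Definition 1.** A *term* is a pair $(f,b)$ with $f\in\hat{\mathcal F}$ and $b\in\{0,1\}$. An *assignment* is a set containing exactly one term for each predicate. A *rule* is a subset of an assignment.

Learning proceeds in rounds. In each round an arbitrary pair $(o,s)$ supplies the assignment $T=\{(f,f(o,s)):f\in\hat{\mathcal F}\}$ and the value $v=o.\alpha$. The learner predicts the value of the attribute after action $a$, or returns $\perp$. It then observes the true value $y$.

A learner has *KWIK-bound* $B$ if, on every sequence of rounds, it makes no wrong prediction and returns $\perp$ at most $B$ times. As usual, a planner's queries about transitions that are not taken do not count as rounds.

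### 2.2. Deictic OO-MDPs

**Definition 2.** An *effect* is a map from $Dom(C.\alpha)$ to itself. An *effect group* $g$ is a finite set of effects, of which $K_0^g$ are marked *disjunctive* and the other $K_1^g$ *conjunctive*. It is *invertible* if, for every observed transition from $v$ to $y$, exactly one $e\in g$ satisfies $e(v)=y$.

Invertibility is a standing assumption of [4, section 2.4 and Assumption 5].

**Definition 3.** For an integer $M>1$, $Tree(g,\hat{\mathcal F},M)$ consists of the full binary decision trees that test predicates of $\hat{\mathcal F}$ and have effects of $g$ at their leaves. Each conjunctive effect may label at most one leaf, and each disjunctive effect at most $M$.

An assignment $T$ reaches a leaf exactly when it contains all the terms on the path to that leaf. We write $h(T)$ for the effect that $T$ reaches in the tree $h$. A tree $h^*$ is *true* if $y=h^*(T)(v)$ in every round.

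**Definition 4.** The constant $M$ is *valid* for $h^*$ if, among the assignments that can occur, $h^*$ sends at most $M$ to each disjunctive effect.

Requiring validity is our first clarification. Definition 5 of [4] only bounds the number of leaves. However, section 3.3 of that paper explains that a valid $M$ must cover all the combinations of terms that cause a disjunctive effect, and its Algorithm 5 uses $M$ to limit the number of stored assignments. Any $M\ge 2^D$ is valid, including the value used in the experiments of [4].

## 3. The DOORMAX$_D$ algorithm

The learner starts with a set $\hat{\mathcal G}$ of effect groups. Its *memory* consists of the groups not yet removed and, for each effect of each such group, a set of rules. These sets are initially empty. The procedures below restate *Predict1* and *UpdateTree1* of [4].

> **Predict** $(T,v)$. Each remaining group finds its first effect $e$ that has a rule contained in $T$, and proposes $e(v)$. If every remaining group makes a proposal and the proposals agree, return their common value. Otherwise return $\perp$.
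>
> **Update** $(T,v,y)$. For each remaining group $g$, select the effect $e\in g$ with $e(v)=y$.
>
> 1. If $e$ is conjunctive and already has a rule $R_0$, replace that rule by $R=R_0\cap T$. Otherwise add $R=T$ to the set of rules of $e$.
> 2. Remove $g$ if any of the following holds:
>    - (i) $e$ has more than $M$ rules;
>    - (ii) another effect of $g$ has a rule $R'\subseteq T$;
>    - (iii) another effect of $g$ has a rule $R'\supseteq R$.

Test (ii) is our second clarification. The prose of [4, section 3.3] removes a group when the set of terms maps to a different effect. The proof in [4] needs this check to be made on the observed terms, since it asserts that every disagreement causes a removal. In the printed *UpdateTree1*, however, line 16 overwrites the variable holding $T$, so line 21 tests $R'\subseteq R$ in place of $R'\subseteq T$. We call this the *printed variant*. It differs from the procedure above in no other way.

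## 4. Theory

The following result contains Theorem 1 of [4], read with the two clarifications above. It is proved in Appendix A.

**Theorem 1** *(KWIK-bound for DOORMAX$_D$). Let $\hat{\mathcal F}$ be a set of $D$ deictic predicates and $\hat{\mathcal G}$ a set of $N$ invertible effect groups. Put $K_0=\max_g K_0^g$ and $K_1=\max_g K_1^g$. Suppose that for some $g^*\in\hat{\mathcal G}$ a tree $h^*\in Tree(g^*,\hat{\mathcal F},M)$ is true, with $M$ valid. Then DOORMAX$_D$ learns the transition dynamics of $a$ and $C.\alpha$ with KWIK-bound*

$$B=\sum_{g\in\hat{\mathcal G}}\bigl(K_0^gM+K_1^g(D+1)\bigr)\;\le\;N\bigl(K_0M+K_1(D+1)\bigr).$$

*In particular, it has KWIK-bound $N(K_0M+K_1(D+1)+1)+N-1$.*

The next two propositions play no part in the proof of Theorem 1. They show that neither clarification can be dropped, even for the larger bound of [4].

**Proposition 1** *(Validity is necessary). If $M$ only bounds the number of leaves, then no error-free learner achieves the bound of [4] in general.*

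**Proposition 2** *(The printed variant). Theorem 1 holds for the printed variant if every group other than $g^*$ has at most one conjunctive effect, and in particular if $N=1$. Without this restriction, the printed variant can return $\perp$ infinitely often under the hypotheses of Theorem 1.*

## 5. Conclusion

The guarantee for DOORMAX$_D$ comes down to two facts. The correct group stores only correct rules, and every $\perp$ changes a memory that can change only a bounded number of times. The second fact treats correct and incorrect groups alike, so training and disagreement need no separate analyses. Since the inputs are arbitrary, the bound covers the agent's total experience across all tasks of a schema.

## Appendix A. Proof of Theorem 1

**Proof.** *Predictions are correct.* Whenever $g^*$ stores a rule $R$ for an effect $e$,

$$h^*(X)=e\quad\text{for every assignment }X\supseteq R.\tag{1}$$

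Indeed, by invertibility the effect selected in $g^*$ is always $h^*(T)$. So if $e$ is disjunctive, $R$ is itself an assignment sent to $e$, and $X=R$. If $e$ is conjunctive, $R$ is an intersection of assignments that reach the only leaf labelled $e$. They all contain the terms on the path to that leaf, and hence so do $R$ and $X$.

By (1), no assignment contains rules of two different effects of $g^*$, so tests (ii) and (iii) never remove $g^*$. Nor does test (i), as $M$ is valid. Every prediction is therefore a proposal of $g^*$, and is correct by (1).

*There are at most $B$ returns of $\perp$.* Suppose a round leaves the memory unchanged. Then each remaining group already held the rule $R\subseteq T$ for its selected effect $e$. By (ii), it held no rule contained in $T$ for any other effect. So every group proposed $e(v)=y$, and the learner did not return $\perp$.

It remains to count the rounds that change the memory. Over the rounds that a group survives, each of its disjunctive effects gains a rule at most $M$ times, by (i). Each of its conjunctive effects has its rule created at most once and shortened at most $D$ times. Together with at most $N-1$ removals, this makes at most $B+N-1$ changes. The first round makes $N$ of them, one in each group, so at most $B$ rounds change the memory. $\square$

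## Appendix B. Proofs of Propositions 1 and 2

Both examples use a Boolean attribute and the effects $\mathit{keep}(v)=v$ and $\mathit{flip}(v)=1-v$. Any group consisting of these two effects is invertible.

**Proof of Proposition 1.** We use the standard KWIK lower bound for functions with a single positive input [1]. Let $M=D\ge4$, and take one group $g$ in which *keep* is disjunctive and *flip* is conjunctive. The bound of [4] is then $2D+2$.

For an assignment $Z$, let $h_Z$ be the tree that tests $f_1,\dots,f_D$ in turn. It returns *keep* at the first disagreement with $Z$, and *flip* if there is none. It has $D$ leaves labelled *keep* and one labelled *flip*, so it belongs to $Tree(g,\hat{\mathcal F},M)$.

Let $h_Z$ be true, and present each assignment $T\ne Z$ once. When $T$ is presented, $h_T$ and $h_Z$ both agree with all earlier observations, but they disagree on $T$. An error-free learner must therefore return $\perp$. This happens $2^D-1>2D+2$ times. $\square$

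**Proof of Proposition 2.** Since $R\subseteq T$, the two versions can first differ only when some other effect of a group has a rule $R'\subseteq T$ that neither contains nor is contained in $R$. In that case neither $R$ nor $R'$ equals $T$, so neither is an assignment, and both belong to conjunctive effects. By (1), the group is not $g^*$. Under the stated restriction the two versions therefore run identically.

For the second claim, take $D=3$ and $M=8$, and write assignments as bit strings. Let $g^*$ mark both effects as disjunctive, and let a second group $g$ mark both as conjunctive. Let $h^*$ be the complete tree of depth three that returns *flip* on $011$ and $110$, and *keep* elsewhere. The hypotheses of Theorem 1 hold.

Present the following four inputs to the printed variant. A dash marks a deleted term.

| Round | Input | Observed effect | Rule of $g$ for *keep* | Rule of $g$ for *flip* |
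|---|---|---|---|---|
| 1 | `100` | *keep* | `100` | none |
| 2 | `111` | *keep* | `1--` | none |
| 3 | `011` | *flip* | `1--` | `011` |
| 4 | `110` | *flip* | `1--` | `-1-` |

Neither rule of $g$ ever contains the other, so $g$ survives, as does $g^*$. Now present $111$ and $110$ alternately. The memory never changes again. Both inputs contain both rules of $g$, so $g$ uses the same effect on both, namely whichever it examines first. The group $g^*$ uses *keep* on $111$ and *flip* on $110$. The groups therefore disagree in every second round, and the printed variant returns $\perp$ infinitely often. $\square$
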